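\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Short Proof of Linear Convergence for a Distributed Lyapunov Equation Solver Over Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the distributed solver of Jiang, Zeng, Sun and Chen for discrete-time Lyapunov equations (DTLE), in which each agent uses its own constant step size and the network changes with time. A short, self-contained proof of its linear convergence is given. In an inner product weighted by the inverse step sizes, the error maps of all graphs are self-adjoint with eigenvalues in $(-1,1]$, and the rate follows from the spectral theorem. One further paragraph extends the linear rate from finitely many connected graphs to uniformly connected graph sequences.
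\end{abstract}

\section{Introduction}
When the data of a linear equation are spread over a network, the agents have to find a common solution by exchanging estimates with their neighbors. For $Ax=b$, projection-based algorithms do so at a linear rate over time-varying graphs \cite{Mou,Liu}. For linear matrix equations, continuous-time algorithms over fixed graphs were developed in \cite{Zeng}. For strongly convex optimization, gradient tracking attains a linear rate even when the agents' step sizes differ \cite{Nedic}.

Jiang, Zeng, Sun and Chen \cite{Jiang} designed a solver for the DTLE $AXA'-X+Q=0$ that allows both time-varying graphs and uncoordinated constant step sizes. Their main result, \cite[Theorem 2]{Jiang}, is that the solver converges linearly under arbitrary switching among finitely many connected graphs, whether or not the solution is unique.\footnote{All numbering and comments refer to the 2019 arXiv version of \cite{Jiang}. The text of the journal version was not consulted.} Their proof, the only one we know of, first establishes convergence from a Lyapunov inequality, a cited estimate for products of stochastic matrices and a lemma on limit sets. It then obtains the rate from a cited equivalence between semistability and exponential semistability of switched systems (see \cite{Shen} for these notions).

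This paper proves the theorem directly. Its contributions are as follows.
\begin{itemize}
\item The main theorem of \cite{Jiang} is derived, under its original assumptions, from one identity and the finite-dimensional spectral theorem. Consensus and convergence need no separate proofs.
\item The same proof identifies the limit, shows that the error contracts at every step, and gives the best contraction factor.
\item A linear rate is also proved over uniformly connected graphs, where \cite[Theorem 1]{Jiang} states only convergence and an $O(1/k)$ bound for time averages.
\end{itemize}

The ingredients are known. The weighted norm and the linear error recursion both appear in \cite{Jiang}, in its Lemma 2 and its equation (18). What we add is that the recursion is self-adjoint for that norm, which makes the rest of the machinery unnecessary. Decentralized gradient descent was viewed as an ordinary gradient method in \cite{Yuan}, and was analyzed through contractions, for strongly convex objectives, in \cite{Larsson}. Our extension to uniformly connected graphs uses the standard argument for products of paracontracting matrices \cite{Nelson,Elsner}, applied to networks in \cite{Xiao,Fullmer}, together with a maximum over a compact set of products as in \cite{Mou,Liu}. No result of these papers is assumed below.

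Section \ref{sec:pre} fixes the notation and the problem. Section \ref{sec:solver} recalls the solver and states the theorems, which are proved in Section \ref{sec:proof}. Section \ref{sec:ex} works out an example, and Section \ref{sec:con} concludes.

\section{Preliminaries \& Problem Description}\label{sec:pre}
\subsection{Mathematical Preliminaries}
A prime denotes transposition, $E_n$ is the identity matrix of order $n$, and $I$ is an identity map. Matrices and pairs of matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle_F$, and $C^*$ is the adjoint of a linear map $C$. Recall that $C$ and $C^*$ have the same operator norm. The spectral theorem states that a self-adjoint map of a finite-dimensional real inner product space has an orthonormal basis of eigenvectors. In particular, its norm is the largest modulus of its eigenvalues.

\subsection{Graph Theory}
At time $k\ge0$, the $m\ge2$ agents communicate over a weighted graph $\mathcal G_k$ without self-loops. Its adjacency matrix $\mathcal A_k=[a_{ij,k}]$ has $a_{ij,k}>0$ on edges and $a_{ij,k}=0$ elsewhere. As in \cite{Jiang}, the weights are part of the graph. The union of several graphs contains every edge that occurs in at least one of them.

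\subsection{DTLE Problem Description}
Given $A,Q\in\mathbb R^{n\times n}$, the agents seek $X\in\mathbb R^{n\times n}$ with
\begin{equation}\label{dtle}
AXA'-X+Q=0.
\end{equation}
Fix a partition $n=n_1+\dots+n_m$. Agent $i$ holds the $i$th row block $A_{ri}\in\mathbb R^{n_i\times n}$ of $A$ and the $i$th column blocks $Q_{li},E_{li}\in\mathbb R^{n\times n_i}$ of $Q$ and $E_n$. We number the assumptions and theorems as in \cite{Jiang}.

\begin{assumption}\label{a1}
The DTLE \eqref{dtle} is solvable.
\end{assumption}
\begin{assumption}\label{a2}
Every $\mathcal A_k$ is symmetric and doubly stochastic.
\end{assumption}

\section{Distributed Solver}\label{sec:solver}
The reformulation and the algorithm in this section are those of \cite{Jiang}, written with linear maps.

\subsection{Problem Reformulation}
Agent $i$ keeps $Z_i=\left[\begin{smallmatrix}Y_i\\X_i\end{smallmatrix}\right]\in\mathbb R^{2n\times n}$, where $X_i$ estimates $X$ and $Y_i$ estimates $AX$. The network state $\hat Z=(Z_1,\dots,Z_m)$ lies in $\mathcal H=(\mathbb R^{2n\times n})^m$. Put
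\[
C_iZ_i=\big(E_{li}'Y_i-A_{ri}X_i,\;Y_iA_{ri}'-X_iE_{li}\big),\qquad b_i=(0,-Q_{li}),
\]
and $f_i(Z_i)=\frac12\|C_iZ_i-b_i\|_F^2$. The problem to be solved is
\begin{equation}\label{opt}
\min_{\hat Z\in\mathcal H}\ \sum_{i=1}^m f_i(Z_i)\quad\text{s.t.}\quad Z_1=\dots=Z_m.
\end{equation}
If all $Z_i$ equal $\left[\begin{smallmatrix}Y\\X\end{smallmatrix}\right]$, the $m$ equations $C_iZ_i=b_i$ say that $Y=AX$ and $YA'-X+Q=0$. Under Assumption \ref{a1}, the optimal value is therefore $0$, and the optimal set is
\[
\mathcal S=\{\hat Z\in\mathcal H: Z_1=\dots=Z_m,\ C_iZ_i=b_i\text{ for all }i\}.
\]
At a point of $\mathcal S$, all agents hold the same solution of \eqref{dtle}. The set $\mathcal S$ is a translate of the subspace
\[
\mathcal K=\{U\in\mathcal H: U_1=\dots=U_m,\ C_iU_i=0\text{ for all }i\}.
\]

\subsection{Distributed Algorithm}
From an arbitrary $\hat Z_0\in\mathcal H$, each agent combines a gradient step for $f_i$ with a consensus step:
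\begin{equation}\label{algo}
Z_{i,k+1}=Z_{i,k}-\alpha_iC_i^*(C_iZ_{i,k}-b_i)-\frac{\alpha_i}{2}\sum_{j=1}^m a_{ij,k}(Z_{i,k}-Z_{j,k}).
\end{equation}
This is algorithm (5), equivalently (6), of \cite{Jiang}, because
\[
C_i^*R=\begin{bmatrix}E_{li}R_1+R_2A_{ri}\\-A_{ri}'R_1-R_2E_{li}'\end{bmatrix}
\quad\text{for }R=(R_1,R_2)\in\mathbb R^{n_i\times n}\times\mathbb R^{n\times n_i}.
\]

\begin{assumption}\label{a3}
For each $i$, $0<\alpha_i<\min\{1,1/\xi_i\}$, where $\xi_i>0$ is such that $\|C_i^*R\|_F^2\le\xi_i\|R\|_F^2$ for all $R$.
\end{assumption}

\subsection{Convergence Properties}
Give $\mathcal H$ the inner product
\[
\langle U,V\rangle_\alpha=\sum_{i=1}^m\frac1{\alpha_i}\langle U_i,V_i\rangle_F
\]
and the norm $\|\cdot\|_\alpha$. Orthogonality and self-adjointness in $\mathcal H$ always refer to this inner product. Let $\hat Z^*$ be the orthogonal projection of $\hat Z_0$ onto $\mathcal S$, so that $\hat Z_0-\hat Z^*\in\mathcal K^\perp$.

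\begin{assumption}\label{a4}
For some integer $B\ge1$, any $B$ consecutive graphs have a connected union.
\end{assumption}
\begin{assumption}\label{a5}
For some $\eta\in(0,1)$, we have $\alpha_ia_{ij,k}/2\ge\eta$ whenever $a_{ij,k}>0$.
\end{assumption}

These two conditions follow from their counterparts in \cite{Jiang}, which require that each agent's information reach all the others within $B$ steps, and also bound the self-weights from below.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a5} hold.
\begin{itemize}
\item[(i)] There is $\sigma\in(0,1)$ such that $\|\hat Z_k-\hat Z^*\|_\alpha\le\sigma^{\lfloor k/B\rfloor}\|\hat Z_0-\hat Z^*\|_\alpha$ for all $k\ge0$.
\item[(ii)] The time averages $\bar Z_{i,k}=\frac1k\sum_{l=1}^kZ_{i,l}$ satisfy $\sum_{i=1}^m(1-\alpha_i\xi_i)f_i(\bar Z_{i,k})=O(1/k^2)$.
\end{itemize}
\end{theorem}

The main theorem concerns networks that are connected at every step.

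\begin{assumption}\label{a6}
All $\mathcal G_k$ belong to a finite family of connected graphs.
\end{assumption}

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}, \ref{a2}, \ref{a3} and \ref{a6} hold. Then $\hat Z_k$ converges linearly to the optimal solution $\hat Z^*$ of \eqref{opt}. More precisely, there is $\rho\in[0,1)$ such that
\[
\|\hat Z_{k+1}-\hat Z^*\|_\alpha\le\rho\,\|\hat Z_k-\hat Z^*\|_\alpha\quad\text{for all }k\ge0.
\]
\end{theorem}

\begin{remark}
In the Frobenius norm, Theorem \ref{t2} gives $\|\hat Z_k-\hat Z^*\|_F\le c\rho^k\|\hat Z_0-\hat Z^*\|_F$ with $c=(\max_i\alpha_i/\min_i\alpha_i)^{1/2}$.
\end{remark}

\section{Theoretical Proof}\label{sec:proof}
We begin with the main theorem, since its proof does not use Theorem \ref{t1}.

\subsection{Proof of Theorem \ref{t2}}
For an adjacency matrix $\mathcal A=[a_{ij}]$, define linear maps of $\mathcal H$ by
\[
(M_{\mathcal A}U)_i=\alpha_i\Big(C_i^*C_iU_i+\frac12\sum_{j}a_{ij}(U_i-U_j)\Big),\qquad T_{\mathcal A}=I-M_{\mathcal A}.
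\]
Since $b_i=C_iZ_i^*$ and $Z_i^*=Z_j^*$, algorithm \eqref{algo} says that the error $e_k=\hat Z_k-\hat Z^*$ obeys
\begin{equation}\label{err}
e_{k+1}=T_{\mathcal A_k}e_k,\qquad e_0\in\mathcal K^\perp.
\end{equation}

\begin{lemma}\label{lem}
Let Assumption \ref{a3} hold and let $\mathcal A$ be symmetric and doubly stochastic. Then:
\begin{itemize}
\item[(i)] $T_{\mathcal A}$ is self-adjoint and its eigenvalues lie in $(-1,1]$;
\item[(ii)] $T_{\mathcal A}U=U$ if and only if $C_iU_i=0$ for all $i$ and $U_i=U_j$ whenever $a_{ij}>0$;
\item[(iii)] $T_{\mathcal A}$ maps $\mathcal K^\perp$ into itself.
\end{itemize}
\end{lemma}
\textbf{Proof:} The weights $1/\alpha_i$ cancel the step sizes, and $a_{ij}=a_{ji}$, so
\begin{equation}\label{key}
\langle M_{\mathcal A}U,V\rangle_\alpha=\sum_i\langle C_iU_i,C_iV_i\rangle_F+\frac14\sum_{i,j}a_{ij}\langle U_i-U_j,V_i-V_j\rangle_F.
\end{equation}
This is symmetric in $U$ and $V$, so $M_{\mathcal A}$ is self-adjoint. Now take $V=U\ne0$. We have $\|C_iU_i\|_F^2\le\xi_i\|U_i\|_F^2$ and $\|U_i-U_j\|_F^2\le2\|U_i\|_F^2+2\|U_j\|_F^2$, and the rows and columns of $\mathcal A$ sum to $1$. As both $\xi_i$ and $1$ are less than $1/\alpha_i$,
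\[
0\le\langle M_{\mathcal A}U,U\rangle_\alpha\le\sum_i(\xi_i+1)\|U_i\|_F^2<2\|U\|_\alpha^2.
\]
Hence the eigenvalues of $M_{\mathcal A}$ lie in $[0,2)$, which is (i).

If $M_{\mathcal A}U=0$, each of the nonnegative terms of \eqref{key} with $V=U$ vanishes, which gives the conditions in (ii). The converse is immediate from the definition of $M_{\mathcal A}$. By (ii), the self-adjoint map $T_{\mathcal A}$ fixes every point of $\mathcal K$, so it preserves $\mathcal K^\perp$. \hfill$\square$

\textbf{Proof of Theorem \ref{t2}:} Since $\mathcal G_k$ is connected, Lemma \ref{lem}(ii) shows that the fixed space of $T_{\mathcal A_k}$ is exactly $\mathcal K$. Its eigenvalues on the invariant subspace $\mathcal K^\perp$ therefore lie in $(-1,1)$. Only finitely many graphs occur, so the largest modulus $\rho$ of all these eigenvalues is less than $1$. By \eqref{err} and Lemma \ref{lem}(iii), every $e_k$ lies in $\mathcal K^\perp$, and the spectral theorem gives $\|e_{k+1}\|_\alpha\le\rho\|e_k\|_\alpha$. \hfill$\square$

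\begin{remark}\label{sharp}
No smaller $\rho$ works for all initial states and all switching sequences among the same graphs: keep using a graph that attains $\rho$, and let $e_0$ be a corresponding eigenvector. Also, the proof needs only $0<\alpha_i<2/(1+\xi_i)$, which is a wider range than that of Assumption \ref{a3} when $\xi_i>1$.
\end{remark}

\subsection{Proof of Theorem \ref{t1}}
Expanding $U$ in an orthonormal eigenbasis of $T_{\mathcal A}$ and using Lemma \ref{lem}(i), we get
\begin{equation}\label{para}
\|T_{\mathcal A}U\|_\alpha\le\|U\|_\alpha,\quad\text{with equality only if }T_{\mathcal A}U=U.
\end{equation}

\textbf{Proof of Theorem \ref{t1}:} (i) Let $\Omega$ be the set of $B$-tuples $(\mathcal B_1,\dots,\mathcal B_B)$ of symmetric doubly stochastic adjacency matrices with entries in $\{0\}\cup[\eta,1]$ whose graphs have a connected union. It is compact, being a finite union of closed bounded sets, one for each choice of the edge sets. By Assumptions \ref{a2}--\ref{a5}, it contains $(\mathcal A_k,\dots,\mathcal A_{k+B-1})$ for every $k$. For every tuple in $\Omega$ and every unit vector $U\in\mathcal K^\perp$,
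\begin{equation}\label{window}
\|T_{\mathcal B_B}\cdots T_{\mathcal B_1}U\|_\alpha<1.
\end{equation}
Otherwise no factor decreases the norm, and \eqref{para} gives successively $T_{\mathcal B_1}U=U,\dots,T_{\mathcal B_B}U=U$. Lemma \ref{lem}(ii) and the connectedness of the union then put $U$ in $\mathcal K$, a contradiction. The left side of \eqref{window} is continuous in the tuple and in $U$, so by compactness it is bounded by some $\sigma\in(0,1)$. All errors lie in $\mathcal K^\perp$, as before, so $\|e_{k+B}\|_\alpha\le\sigma\|e_k\|_\alpha$. Since $\|e_k\|_\alpha$ is nonincreasing by \eqref{para}, (i) follows.

(ii) By (i), $\sum_l\|e_l\|_\alpha<\infty$, so $\|\bar Z_{i,k}-Z_i^*\|_F=O(1/k)$. Hence $f_i(\bar Z_{i,k})=\frac12\|C_i(\bar Z_{i,k}-Z_i^*)\|_F^2=O(1/k^2)$ for each $i$. \hfill$\square$

\section{Example}\label{sec:ex}
A case that can be computed by hand shows the role of the weights. Take $m=n=2$, $n_1=n_2=1$, $A=0$, and a single edge of weight $1$ at all times. Assumption \ref{a3} holds with $\xi_1=\xi_2=1$, $\alpha_1=0.8$ and $\alpha_2=0.1$. The entries of $X$ and $Y$ evolve independently, and each appears in exactly one of $f_1$ and $f_2$. At each step, the pair of the two agents' errors in an entry is multiplied, respectively, by
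\[
\begin{bmatrix}-0.2&0.4\\0.05&0.95\end{bmatrix}\quad\text{or}\quad\begin{bmatrix}0.6&0.4\\0.05&0.85\end{bmatrix}.
\]
The eigenvalues are $(15\pm\sqrt{561})/40$ and $(29\pm\sqrt{57})/40$, so $\rho=(15+\sqrt{561})/40\approx0.967$. The first matrix sends $(0,1)'$ to $(0.4,0.95)'$. The squared Euclidean norm thus rises from $1$ to $1.0625$, while the squared weighted norm falls from $10$ to $9.225$.

\begin{remark}
The consensus argument in \cite[Lemma 3]{Jiang} treats the mixing matrix $W_k=E_m-\frac12\operatorname{diag}(\alpha_1,\dots,\alpha_m)(E_m-\mathcal A_k)$ as doubly stochastic. This can fail when the step sizes differ: in the example, its column sums are $0.65$ and $1.35$. The proofs above do not use this property, so they confirm both theorems of \cite{Jiang} for unequal step sizes.
\end{remark}

\section{Conclusion}\label{sec:con}
The linear convergence theorem of \cite{Jiang} has been reduced to identity \eqref{key}, by which the error maps of all graphs are self-adjoint for one inner product. The iterates converge to the weighted projection of the initial state onto the optimal set. For finitely many connected graphs, the exact worst-case rate is the modulus of an eigenvalue. For uniformly connected graphs the rate is still linear, although the compactness argument does not give its value.

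\end{document}
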